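\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\sG}{\mathsf G}
\newcommand{\bi}{\mathbf i}
\newcommand{\gA}{\mathfrak g}
\newcommand{\Or}{\mathrm O}
\newcommand{\sP}{\#\mathsf P}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}

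\title{Exact Recovery in Log-Concave Latent Gaussian Models:\\ Symmetry, Conjugacy, Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which posterior expectations are recovered exactly by Gaussian variational inference (full covariance, reverse Kullback--Leibler divergence) in log-concave latent Gaussian models. We fix a log-concave likelihood on $\R^d$ and a statistic of finitely many latent vectors, with the log-likelihood and the statistic growing at most exponentially. The data and the centered Gaussian prior, of precision $J\otimes I_d$, are allowed to vary. We prove a dichotomy governed by the average of the statistic over the orthogonal symmetries of the likelihood. If this average depends only on coordinates that split off as a Gaussian factor, variational inference is exact in every model. Otherwise it is wrong for almost every $J$, on every data set extending a certain finite one. In this second case, computing the expectation to $b$ bits by any method is $\sP$-hard. Under the exponential time hypothesis there is also a $c>0$ such that accuracy $\varepsilon$ cannot be reached in time $\varepsilon^{-c}$ times a polynomial in the input length. Both lower bounds are worst-case, and hold for sparse $J$ arbitrarily close to the identity. For affine transports and likelihoods without a Gaussian factor, the hard directions are exactly those with a component in the bias subspace introduced by \citet{BBEW}.
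\end{abstract}

\section{Introduction}

Variational inference (VI) replaces an intractable posterior $p$ by the member $q$ of a tractable family that minimizes $\KL(q\|p)$. Although $q$ is rarely equal to $p$, some expectations under the two distributions agree exactly. \citet{MS} traced this to symmetry: under log-concavity, even symmetry gives the mean and elliptical symmetry gives the correlations. They conjectured that every symmetry comes with a statistic that VI recovers. \citet{MPW} showed that a unique variational optimum inherits every symmetry of the target that preserves the family. \citet{BBEW} gave an infinitesimal version for families generated by a Lie group. They split the Lie algebra into unidentifiable directions, symmetry-breaking directions along which the gradient at the true parameter must vanish, and a \emph{bias subspace} along which it need not.

These results say what symmetry guarantees. A statistician who works with one particular likelihood needs two further answers. First, \emph{can VI be systematically exact for this likelihood on a statistic that symmetry does not protect?} A counterexample built by perturbing the target does not settle this, because the perturbed target belongs to a different model. Second, \emph{where VI is biased, could a better algorithm be exact?}

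We answer both questions for log-concave latent Gaussian models, a standard setting for Gaussian VI \citep{OA,CB}. The posterior on $n$ latent vectors $x_1,\dots,x_n\in\R^d$ is
\begin{equation}\label{eq:posterior}
p_{J,y}(x)\propto\exp\Big(-\frac12\sum_{i,j=1}^nJ_{ij}\langle x_i,x_j\rangle-\sum_{i=1}^nV_{y_i}(x_i)\Big),
\end{equation}
where $J$ is positive definite, $y$ is the data vector and the potentials $V_y$ are convex. We fix the potentials and a statistic $T(x_1,\dots,x_r)$, all of at most exponential growth, and let $(n,J,y)$ vary. The approximation is the Gaussian, with unrestricted covariance, that minimizes $\KL(q\|p_{J,y})$.

Two mechanisms for exactness are easy to see. One is \emph{symmetry}: $T$ may be replaced by its average over the group $H$ of orthogonal maps preserving every $V_y$. The other is \emph{conjugacy}: if the potentials split off a quadratic part on some subspace, the posterior marginal on that subspace is Gaussian and VI reproduces it. We call $T$ \emph{determined} if its $H$-average depends only on such coordinates. We prove that these two mechanisms account for all systematic exact recovery by VI. Unless $\sP$ has polynomial-time algorithms, the same is true for every efficient method.

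\textbf{Main contributions.} In the setting above, we prove the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{A converse for each fixed likelihood} (Theorem~\ref{thm:converse}). Gaussian VI recovers the expectation of $T$ in all models if and only if $T$ is determined. If $T$ is not determined, the error is nonzero for almost every $J$ whenever the data extend a certain finite data set. No symmetry is assumed in this statement. For example, if the likelihood has no Gaussian factor and VI always finds the mean, then the likelihood must have a symmetry group with no nonzero fixed vector.

\item \textbf{Hardness of every undetermined statistic} (Theorem~\ref{thm:hardness}). If $T$ is not determined, computing its posterior expectation to $b$ bits is $\sP$-hard. Under the exponential time hypothesis (ETH), the worst-case cost of accuracy $\varepsilon$ is at least a fixed power of $1/\varepsilon$. This holds for sparse $J$ arbitrarily close to the identity, where the posterior is strongly log-concave. For the logistic and Poisson likelihoods it applies to every statistic that is not almost everywhere constant.

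\item \textbf{An exact meaning for the bias subspace} (Corollary~\ref{cor:bias}). For a likelihood with no Gaussian factor, the moment attached to a direction in the affine Lie algebra is always recovered if the direction is orthogonal to the bias subspace. It is $\sP$-hard to compute otherwise.
\end{enumerate}

The proofs expand expectations in powers of $J-I$. The posterior expansion is a sum over all connected diagrams, while the variational expansion contains only cacti. The main step is to show that an undetermined statistic gives a nonzero weight, at worst exponentially small, to diagrams that encode arbitrary graphs with linear overhead. We then construct pairs of priors whose expansions first differ at one prescribed diagram.

\textbf{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} sets up the problem and six guiding examples. Section~\ref{sec:diagrams} contains the invariant theory and Section~\ref{sec:diff} the expansions. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:discussion} discusses their scope. The appendices contain two technical lemmas and an example.

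\section{Related work}\label{sec:related}

\textbf{Symmetry in variational inference.} The guarantees of \citet{MS} were extended to other divergences and weaker shape assumptions by \citet{MRS} and \citet{ZV}, and to general groups by \citet{MPW} and \citet{BBEW}. The sufficiency half of Theorem~\ref{thm:converse} is the uniqueness argument of \citet{MPW} combined with an elementary factorization. The moment-matching condition of \citet{BBEW} characterizes stationarity for a given base and target. It does not say which likelihoods give exact expectations throughout a model class. A different line of work bounds the error of Gaussian VI when the posterior is close to Gaussian \citep{KR}.

\textbf{Complexity of expectations.} Exact computation of volumes and centroids of polytopes is $\sP$-hard \citep{DF,Rad}, as is exact computation of the mean magnetization of ferromagnetic Ising models \citep{SS}. See \citet{GSV} for hardness of approximating observables, and \citet{BG} for a dichotomy for partition functions of finite spin systems. In contrast, smooth strongly log-concave distributions can be \emph{sampled} to accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ \citep{DCWY}. Theorem~\ref{thm:hardness} rules out such a rate for undetermined \emph{expectations}, under the stated complexity assumptions. The likelihood is fixed and known, so this is not a black-box bound.

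\textbf{Diagrammatic expansions.} Proposition~\ref{prop:posterior} is a form of the linked-cluster expansion \citep{Wortis}, and Lemma~\ref{lem:radius} is a standard cluster-expansion estimate \citep{KP,Dob}. That self-consistent Gaussian approximations sum cactus diagrams is a familiar idea in statistical physics; see \citet{OPW} and \citet{Mai} for related expansions in inference. We prove the versions that we need.

\textbf{Invariants and homomorphism counts.} \citet{Sch} showed that the contractions of a family of tensors span the invariants of its orthogonal stabilizer. Step~2 of Proposition~\ref{prop:visible} is a version of that fact. The priors in Section~\ref{sec:twist} are a signed variant of the construction of \citet{CFI}. Its effect on homomorphism counts was studied by \citet{Rob}. The idea of using it to isolate one term of a linear combination of such counts in polynomial time is due to \citet{Cur}, following \citet{CDM}. To apply that idea one needs hard terms with nonzero coefficients. Section~\ref{sec:diagrams} constructs them for every likelihood and every undetermined statistic.

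\section{Problem description}\label{sec:problem}

\subsection{Gaussian variational inference in latent Gaussian models}

A measurable function $f$ on a Euclidean space has \emph{moderate growth} if $|f(x)|\le Ce^{C\|x\|}$ for some $C$.

\begin{definition}[Models and exact recovery]\label{def:model}
A \emph{likelihood} is a family $(V_y)_{y\in\cY}$ of convex functions $\R^d\to\R$, each of moderate growth, indexed by any nonempty set $\cY$. A \emph{statistic} is a function $T:(\R^d)^r\to\R$ of moderate growth.
\begin{itemize}[leftmargin=*]
\item[-] A \emph{model} on $n\ge r$ sites is a pair $(J,y)$, where $J$ is a symmetric positive-definite $n\times n$ matrix and $y\in\cY^n$. Its posterior is \eqref{eq:posterior}.
\item[-] Its \emph{variational approximation} $q_{J,y}$ minimizes $\KL(q\|p_{J,y})$ over all nondegenerate Gaussians $q$ on $(\R^d)^n$.
\item[-] $T$ is \emph{recovered} in the model if $\E_{q_{J,y}}T(x_1,\dots,x_r)=\E_{p_{J,y}}T(x_1,\dots,x_r)$.
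\end{itemize}
\end{definition}

Gaussian process classification and Gaussian Markov random fields with Poisson observations have this form \citep{RMC}. Put $F_y(\mu,\Sigma)=\E_{\mathcal N(\mu,\Sigma)}V_y$. Up to a constant, the objective at $q=\mathcal N(\mu,\Sigma)$ is
\begin{equation}\label{eq:objective}
\tfrac12\mu^\top(J\otimes I_d)\mu+\tfrac12\tr\big((J\otimes I_d)\Sigma\big)+\sum_iF_{y_i}(\mu_i,\Sigma_{ii})-\tfrac12\log\det\Sigma .
\end{equation}

\begin{lemma}[Well-posedness]\label{lem:wellposed}
The objective \eqref{eq:objective} has exactly one critical point, which is a nondegenerate global minimum. Its parameters, and the expectations of $T$ under $q_{J,y}$ and $p_{J,y}$, are real-analytic functions of $J$.
\end{lemma}

\begin{proof}
Gaussian expectations of functions of moderate growth are analytic in $(\mu,\Sigma)$, since they are normalized Laplace transforms in the natural parameters. Following the convexity argument of \citet{CB}, write $\Sigma=S^2$ with $S\succ0$. The first two terms of \eqref{eq:objective} form a positive-definite quadratic form in $(\mu,S)$. The third is the expectation of a convex function of $\mu+S\xi$, with $\xi$ standard Gaussian. The fourth is convex and tends to $+\infty$ as $S$ becomes singular. This proves the first claim, and the analytic implicit function theorem applies to the minimizer. Finally, each $V_y$ is bounded below by an affine function, so $\E_{p_{J,y}}T$ is a ratio of Laplace transforms in $J$ that converge for all $J\succ0$.
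\end{proof}

\subsection{Symmetry and conjugacy}

\begin{definition}[Determined statistics]\label{def:determined}
The \emph{symmetry group} of the likelihood is the compact group
\[
H=\{h\in\Or(d):V_y\circ h=V_y\text{ for all }y\in\cY\}.
\]
We write $\bar T(x_1,\dots,x_r)=\int_HT(hx_1,\dots,hx_r)\,\mathrm dh$ for the Haar average of $T$.

A subspace $E\subseteq\R^d$ is \emph{Gaussian} if for each $y$ there is a polynomial $Q_y$ of degree at most two such that $V_y(z+w)=Q_y(z)+V_y(w)$ for all $z\in E$ and $w\in E^\perp$. By Lemma~\ref{lem:cumulants} there is a largest Gaussian subspace $L$, the \emph{Gaussian factor}. Let $\Pi$ be the orthogonal projection onto $L$.

The statistic $T$ is \emph{determined} if $\bar T$ agrees almost everywhere with a function of $(\Pi x_1,\dots,\Pi x_r)$.
\end{definition}

If $L=\{0\}$, this says that $\bar T$ is almost everywhere constant.

\textbf{Remark (Conjugate symmetry).} We work in standardized coordinates. If one invertible affine map $g^*$ is applied to every latent vector, both the posterior and its Gaussian approximation are pushed forward by $g^*$. Statements about recovery of $T$ therefore carry over to $T\circ(g^*)^{-1}$ for the transported posterior, which has $H$-conjugate symmetry in the sense of \citet{BBEW}.

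\paragraph{Guiding examples.} Table~\ref{tab:examples} lists six likelihoods, with $x^1,\dots,x^d$ denoting the coordinates of $x$. In Example~1 we take $y=\pm1$; the Poisson potentials $e^x-yx$ behave in the same way. In Examples~3, 5 and~6 we take $d\ge3$. Examples~5 and~6 have the same group but different Gaussian factors, because the softmax potential satisfies $V(x+s\mathbf 1)=V(x)+s$. For that potential the whole mean vector is determined: its contrasts by symmetry and its sum by conjugacy.

\begin{table}[ht]
\centering\small
\caption{The guiding examples and some statistics of one latent vector.}\label{tab:examples}
\begin{tabular}{l|c|c|c|c|c}
\textbf{Example}&$V_y(x)$&$H$&$L$&\textbf{Determined}&\textbf{Not determined}\\\hline
1. Logistic&$\log(1+e^{-yx})$&$\{1\}$&$0$&constants&all others\\
2. Quartic&$x^4$&$\{\pm1\}$&$0$&odd functions&$x^2$\\
3. Radial&$\|x\|$&$\Or(d)$&$0$&$x$, traceless quadratics&$\|x\|^2$\\
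4. Square&$(x^1)^4+(x^2)^4$&$D_4$&$0$&$x$, traceless quadratics&$\|x\|^2$\\
5. Permutation&$\sum_ae^{x^a}$&$\mathbb S_d$&$0$&$x^a-x^b$&$\sum_ax^a$\\
6. Softmax&$\log\sum_ae^{x^a}$&$\mathbb S_d$&$\R\mathbf 1$&$x$&$\|x\|^2$
\end{tabular}
\end{table}

\subsection{The computational problem}

From now on we fix the likelihood, the statistic $T$, and arbitrary data $y^\circ\in\cY^r$ for the sites on which $T$ depends.

\begin{definition}[Expectation problem]\label{def:problem}
Let $\cY_0\subseteq\cY$ be finite, let $D$ be an integer and let $0<\delta<1$. An input to $\textsc{Expect}(\cY_0,D,\delta)$ consists of an integer $b$, written in unary, and a model $(J,y)$ such that
\begin{itemize}[leftmargin=*]
\item[-] $y\in\cY_0^n$ begins with $y^\circ$;
\item[-] $J$ is rational, has at most $D$ nonzero off-diagonal entries per row, and satisfies $\|J-I\|_{\mathrm{op}}\le\delta$.
\end{itemize}
The task is to output a rational number within $\varepsilon=2^{-b}$ of $\E_{p_{J,y}}T$.
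\end{definition}

We use two facts from complexity theory. Counting the proper $3$-colorings of a graph is $\sP$-hard \citep{Lin}. ETH asserts that for some $c>0$, $3$-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. It implies that for some $c_0>0$, $3$-colorability of graphs with $m$ edges and no isolated vertices cannot be decided in time $O(2^{c_0m})$ \citep{IPZ}. The same implication holds for bounded-error randomized algorithms, starting from the corresponding \emph{randomized ETH}.

\section{Diagrams and invariants}\label{sec:diagrams}

\subsection{Cumulant tensors and their contractions}

Let $\nu_y$ be the probability measure with density proportional to $e^{-V_y(x)-\|x\|^2/2}$, so that $p_{I,y}=\bigotimes_i\nu_{y_i}$. Since $V_y$ has an affine minorant, $\int e^{c\|x\|^2}\mathrm d\nu_y<\infty$ for $c<1/2$. Let $\kappa^y_k\in(\R^d)^{\otimes k}$ be the $k$th cumulant tensor of $\nu_y$.

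\begin{lemma}\label{lem:cumulants}
An orthogonal map belongs to $H$ if and only if it fixes every $\kappa^y_k$. A subspace $E$ is Gaussian if and only if, for every $y$,
\[
\kappa_2^yE\subseteq E\qquad\text{and}\qquad\kappa_k^y(u,\cdot,\dots,\cdot)=0\quad\text{for all }u\in E,\ k\ge3 .
\]
In particular, a sum of Gaussian subspaces is Gaussian.
\end{lemma}

\begin{proof}
The log-Laplace transform of $\nu_y$ is real-analytic on $\R^d$, so the cumulants determine it and hence determine $\nu_y$. The first claim follows because $\nu_y$ has a continuous density. The displayed condition says that the log-Laplace transform is the sum of a quadratic polynomial on $E$ and a function on $E^\perp$. Equivalently, $\nu_y$ is the product of a Gaussian on $E$ and a measure on $E^\perp$, which is the condition in Definition~\ref{def:determined}.
\end{proof}

Let $X=(X_1,\dots,X_r)$ have law $\bigotimes_\ell\nu_{y^\circ_\ell}$. Define the real-analytic function
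\[
\Theta_T(a_1,\dots,a_r)=\frac{\E\big[T(X)\,e^{\sum_\ell\langle a_\ell,X_\ell\rangle}\big]}{\E\big[e^{\sum_\ell\langle a_\ell,X_\ell\rangle}\big]},
\]
and let $\tau_{\ell_1\dots\ell_k}\in(\R^d)^{\otimes k}$ be its mixed derivative at $0$ with respect to $a_{\ell_1},\dots,a_{\ell_k}$. This is the joint cumulant of $T(X),X_{\ell_1},\dots,X_{\ell_k}$.

\begin{definition}[Diagrams]
A \emph{diagram} is a finite set of vertices, each with a finite set of half-edges, together with a partial matching of the half-edges. Matched pairs are \emph{edges}, and loops and parallel edges are allowed. Unmatched half-edges are \emph{legs}, and they are ordered.

A diagram may have one distinguished vertex, the \emph{root}, each of whose half-edges carries a \emph{mark} in $\{1,\dots,r\}$. Every other vertex has at least one half-edge and carries a datum in $\cY$.

To compute the \emph{value} $\val(\Gamma)$, put $\kappa_k^y$ at each non-root vertex with $k$ half-edges and datum $y$. Put $\tau_{\ell_1\dots\ell_k}$ at a root with marks $\ell_1,\dots,\ell_k$. Then contract indices along the edges. The result is a tensor with one index for each leg.
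\end{definition}

Let $\cD$ be the set of isomorphism classes of connected rooted diagrams without legs. Isomorphisms act on half-edges and preserve all the structure above. For $\Gamma\in\cD$, let $|\Gamma|$ be its number of edges. We call $\Gamma$ a \emph{cactus} if each edge lies on at most one cycle.

\subsection{Undetermined statistics detect a non-Gaussian direction}

Let $\cA$ be the linear span of $I_d$ and the values of all connected unrooted diagrams with two legs. Joining diagrams end to end and exchanging legs show that $\cA$ is an algebra of $d\times d$ matrices closed under transposition. It contains every $\kappa_2^y$, and its elements commute with $H$.

Let $\cR$ be the set of rooted diagrams with two legs that become connected when the two legs are joined. We identify such diagrams with their values, and use the Frobenius inner product. If $R\in\cR$ and $A$ is a connected unrooted diagram with two legs, then $\langle R,A\rangle$ is the value of the element of $\cD$ obtained by gluing them together.

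\begin{proposition}\label{prop:visible}
Suppose that $T$ is not determined. Then there exist a unit vector $u\in\R^d$, a datum $y$ and an integer $k\ge3$ with $\kappa_k^y(u,\cdot,\dots,\cdot)\ne0$, together with $R_1,\dots,R_s\in\cR$ and real numbers $\lambda_1,\dots,\lambda_s$, such that
\begin{equation}\label{eq:visible}
u^\top Au=\sum_{j=1}^s\lambda_j\langle R_j,A\rangle\qquad\text{for all }A\in\cA .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: An ideal.} Let $\cI=\{A\in\cA:\langle R,A\rangle=0\text{ for all }R\in\cR\}$. The set $\cR$ is closed under exchanging legs, and under attaching a connected unrooted two-leg diagram to either leg. Hence $\cI$ is a two-sided ideal of $\cA$, closed under transposition.

Let $P$ be the orthogonal projection onto the sum of the ranges of the elements of $\cI$. If $(A_i)$ is a basis of $\cI$, then $P$ is a polynomial without constant term in $\sum_iA_iA_i^\top$, so $P\in\cI$. Since $AP\in\cI$ for $A\in\cA$, the range of $P$ is $\cA$-invariant. So is its orthogonal complement $U=\ker P$.

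For $u\in U$, the linear form $A\mapsto u^\top Au$ on $\cA$ vanishes on $\cI$. It therefore has a representation \eqref{eq:visible}. As $\kappa_2^yU\subseteq U$ for all $y$, Lemma~\ref{lem:cumulants} shows that it suffices to prove that $U$ is not Gaussian.

\textbf{Step 2: Averaging over $H$.} Fix marks $\ell_1,\dots,\ell_j$ with $j\ge1$. Let $\tau'$ be the tensor $\tau_{\ell_1\dots\ell_j}$ with $P$ applied to its first index, and let $\kappa^{(1)},\dots,\kappa^{(N)}$ be any cumulant tensors, where $N\ge0$. Every complete pairwise contraction of $\tau'\otimes\kappa^{(1)}\otimes\dots\otimes\kappa^{(N)}$ is zero. Indeed, the connected component containing $\tau'$ contributes a factor $\langle R,P\rangle$ with $R\in\cR$.

By the first fundamental theorem for the orthogonal group \citep{Weyl}, the $\Or(d)$-invariant linear forms on a tensor power of $\R^d$ are spanned by the complete pairwise contractions. The $\Or(d)$-average of our tensor product is therefore zero. Thus, for all tensors $a,b_1,\dots,b_N$ of the appropriate orders,
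\[
\int_{\Or(d)}\langle g\tau',a\rangle\prod_{i=1}^N\langle g\kappa^{(i)},b_i\rangle\,\mathrm dg=0 .
\]
By Lemma~\ref{lem:cumulants}, the functions $g\mapsto\langle g\kappa^y_k,b\rangle$ are defined on $\Or(d)/H$ and separate its points. By the Stone--Weierstrass theorem, $g\mapsto\langle g\tau',a\rangle$ is orthogonal to every continuous right-$H$-invariant function. In particular it is orthogonal to its own right $H$-average, so that average is zero. Hence $\int_Hh\tau'\,\mathrm dh=0$.

Now $P$ commutes with $H$, and the law of $X$ is $H$-invariant. So $\int_Hh\tau'\,\mathrm dh$ is the corresponding derivative of $\Theta_{\bar T}$ at $0$, with $P$ applied to its first index. Since all these tensors vanish, analyticity gives
\begin{equation}\label{eq:flat}
\Theta_{\bar T}(a)=\Theta_{\bar T}(a^U),\qquad\text{where }a^U=\big((I-P)a_1,\dots,(I-P)a_r\big).
\end{equation}

\textbf{Step 3: Conclusion.} Suppose that $U$ is Gaussian. Then $X^U$ and $X-X^U$ are independent. Let $\phi(X)=\E[\bar T(X)\mid X^U]$. Independence, the tower property and \eqref{eq:flat} give, in turn,
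\[
\Theta_\phi(a)=\Theta_\phi(a^U)=\Theta_{\bar T}(a^U)=\Theta_{\bar T}(a).
\]
By uniqueness of Laplace transforms, $\bar T=\phi$ almost everywhere. Since $U\subseteq L$, the statistic $T$ is determined, a contradiction.
\end{proof}

\subsection{Large diagrams that do not vanish}

Cumulant tensors have entries of both signs, and a large contraction may vanish by cancellation. We avoid this by gluing a diagram to its mirror image, which produces a sum of squares. The sum can then be bounded below by inserting any convenient complex vectors into the legs. The next lemma, proved in Appendix~\ref{app:rankone}, supplies vectors that turn a path into a rank-one matrix. We extend tensors multilinearly to $\C^d$ and write $a^*=\bar a^\top$.

\begin{lemma}[Rank-one products]\label{lem:rankone}
Let $K$ be a real symmetric $3$-tensor on $\R^d$, and let $M_w=K(w,\cdot,\cdot)$ for $w\in\C^d$. If $u\in\R^d$ and $M_u\neq0$, then there are $f\ge1$ and $a,w_1,\dots,w_f\in\C^d$ such that
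\[
M_{w_1}\cdots M_{w_f}=aa^*\qquad\text{and}\qquad M_au\ne0 .
\]
\end{lemma}

A \emph{constraint system} on $\Gamma\in\cD$ assigns a finite nonempty set $S_v$ of labels to each non-root vertex $v$. On some edges joining distinct non-root vertices, it also specifies which pairs of labels are allowed. We write $Z$ for the number of labelings that satisfy all constraints. The \emph{trivial} system has one label per vertex and no constraints, so that $Z=1$.

\begin{proposition}[Encoding a graph]\label{prop:encode}
Suppose that $T$ is not determined. There are a finite set $\cY_0\subseteq\cY$, constants $s,C$ and a polynomial-time algorithm with the following property. Given a simple graph $\sG$ with $m\ge1$ edges and no isolated vertices, it outputs $\Gamma_1,\dots,\Gamma_s\in\cD$, each with a constraint system, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item each $\Gamma_j$ has at most $Cm$ edges, degrees at most $C$ and data in $\cY_0$, and is not a cactus;
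\item each system has at most three labels per vertex, and its count $Z$ is the number of proper $3$-colorings of $\sG$;
\item $\max_j|\val(\Gamma_j)|\ge e^{-Cm}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $u,y,k$ and $R_1,\dots,R_s$ from Proposition~\ref{prop:visible}. Let $\cY_0$ consist of $y$, the entries of $y^\circ$ and the data appearing in the $R_j$. By polarization there is $z\in\R^d$ with $\kappa_k^y(u,z,\dots,z)\ne0$. The $3$-tensor $K=\kappa_k^y(\cdot,\cdot,\cdot,z,\dots,z)$ then has $M_u\ne0$. Take $a,w_1,\dots,w_f$ from Lemma~\ref{lem:rankone}.

\textbf{Construction.} We first build an unrooted diagram $\Lambda$ whose vertices all have $k$ half-edges and datum $y$. Three half-edges at each vertex are called left, right and side. The other $k-3$ are legs.

Start with a path on vertices $1,\dots,4m$, the \emph{spine}, joined through left and right half-edges. Assign the $2m$ pairs $(2i-1,2i)$ to the $2m$ vertex--edge incidences of $\sG$, so that the pairs belonging to each vertex of $\sG$ form a consecutive \emph{segment}. Each edge of $\sG$ now has two pairs. Join the side half-edge of the odd vertex of one pair to that of the even vertex of the other by a \emph{wire}. A wire is a path with $f$ new interior vertices, again joined through left and right half-edges. All unused half-edges are legs. The left leg of spine vertex $1$ is the \emph{input}.

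Let $A$ be the connected two-leg diagram obtained from two copies of $\Lambda$ by joining corresponding legs, except for the inputs. Let $\Gamma_j$ be $A$ glued to $R_j$. This uses only $k,f,y$ and the fixed diagrams $R_j$, and takes polynomial time.

\textbf{Proof of (i).} The bounds on size and degrees are clear. The two connected copies of $\Lambda$ are joined by at least three edges, so one of these edges lies on two cycles.

\textbf{Proof of (ii).} Give three labels to each vertex in the first copy of $\Lambda$, and one label to every other non-root vertex. In the first copy, require equal labels along the spine edges within each segment, and along all but one edge of each wire. Require different labels along the remaining edge of each wire. The satisfying labelings correspond to the proper $3$-colorings of $\sG$.

\textbf{Proof of (iii).} Let $\Lambda(u)$ be the tensor $\val(\Lambda)$ with $u$ inserted at the input. Then $u^\top Au=\|\Lambda(u)\|^2$. Insert vectors into the other legs as follows:
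\begin{itemize}[leftmargin=*]
\item[-] $z$ into the $k-3$ extra legs of every vertex, and $u$ into the right leg of spine vertex $4m$;
\item[-] $w_1,\dots,w_f$ into the side legs of each wire, starting from its odd end;
\item[-] $a$ into the side legs of odd spine vertices, and $\bar a$ into those of even spine vertices.
\end{itemize}
Each wire becomes the matrix $a\bar a^\top$, so it feeds $a$ to its odd end and $\bar a$ to its even end. Every odd spine vertex thus acts as $M_a$, and every even one as $M_{\bar a}=M_a^*$. The contraction equals
\[
u^\top(M_a^*M_a)^{2m}u\ \ge\ \|M_au\|^{4m},
\]
by Jensen's inequality for the spectral measure of $M_a^*M_a$. We inserted $O(m)$ vectors from a fixed finite list, so the Cauchy--Schwarz inequality gives $\|\Lambda(u)\|\ge e^{-O(m)}$. By \eqref{eq:visible}, $\sum_j\lambda_j\val(\Gamma_j)=\|\Lambda(u)\|^2$, and (iii) follows.
\end{proof}

\section{Differentiation with respect to the prior}\label{sec:diff}

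We now take $J=I-tB$, where $B$ is a real symmetric matrix and $t$ is small. For a tuple $\bi=(i_1,\dots,i_r)$ of distinct sites with data $y^\circ$, write $x_\bi=(x_{i_1},\dots,x_{i_r})$ and
\[
\mathcal P_\bi(tB)=\E_{p_{I-tB,y}}T(x_\bi),\qquad\mathcal Q_\bi(tB)=\E_{q_{I-tB,y}}T(x_\bi).
\]
A \emph{placement} of $\Gamma\in\cD$ sends each non-root vertex to a site with the same datum. It need not be injective, and it may use the sites in $\bi$. Each half-edge $\alpha$ then has a site $i(\alpha)$. This is the site of its vertex, or $i_\ell$ if $\alpha$ is a root half-edge with mark $\ell$. Define
\[
\hom_\bi(\Gamma,B)=\sum_{\text{placements}}\ \prod_{\text{edges }\{\alpha,\alpha'\}}B_{i(\alpha)i(\alpha')} .
\]

\subsection{The posterior expansion}

\begin{proposition}\label{prop:posterior}
The Taylor series of $\mathcal P_\bi(tB)$ at $t=0$ is
\[
\sum_{\Gamma\in\cD}\frac{\val(\Gamma)}{|\Aut\Gamma|}\,\hom_\bi(\Gamma,B)\,t^{|\Gamma|}.
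\]
\end{proposition}

\begin{proof}
Let $Q=\frac12\sum_{a,b}B_{ab}\langle x_a,x_b\rangle$. With expectations under the product measure $p_{I,y}$, we have $\mathcal P_\bi(tB)=\E[T(x_\bi)e^{tQ}]/\E[e^{tQ}]$. Its $j$th derivative at $0$ is the joint cumulant of $T(x_\bi)$ and $j$ copies of $Q$.

Expand each $Q$ as a sum of products of two coordinates. This creates $2j$ slots, grouped in $j$ pairs, and one more slot for $T$, which forms a group by itself. We apply the formula of \citet{LS}. It expresses a joint cumulant of products as a sum over those partitions of the slots that connect all the groups. The term for each partition is the product of the joint cumulants of its blocks.

By independence, a block without $T$ contributes zero unless all its slots are at one site, in which case it gives a tensor $\kappa_k^y$. The block containing $T$ contributes zero unless all its other slots are at sites of $\bi$, in which case it gives a tensor $\tau_{\ell_1\dots\ell_k}$. A partition, with a choice of data and marks, is thus a diagram $\Gamma\in\cD$ whose vertices are the blocks. Its contribution is $2^{-j}\val(\Gamma)\hom_\bi(\Gamma,B)$. The permutations of the $2j$ slots that preserve the pairing form a group of order $2^jj!$, so each $\Gamma$ with $j$ edges occurs $2^jj!/|\Aut\Gamma|$ times. Dividing by $j!$ completes the proof.
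\end{proof}

For sparse $B$, the radius of convergence is bounded below independently of $n$. The proof is in Appendix~\ref{app:radius}.

\begin{lemma}[Uniform radius]\label{lem:radius}
For every finite $\cY_0\subseteq\cY$ and integer $D\ge\max(r,2)$, there are $\rho,C_0>0$ with the following property. Suppose that $y\in\cY_0^n$ and that each row of $B$ has at most $D$ nonzero entries, each of modulus at most $D$. Then $t\mapsto\mathcal P_\bi(tB)$ extends holomorphically to a neighborhood of the disc $|t|\le\rho$, and is bounded by $C_0$ on that disc.
\end{lemma}

\subsection{The variational expansion}

\begin{proposition}\label{prop:cactus}
The Taylor series of $\mathcal Q_\bi(tB)$ at $t=0$ has the form $\sum_\Gamma c(\Gamma)\hom_\bi(\Gamma,B)\,t^{|\Gamma|}$, where $\Gamma$ ranges over the cacti in $\cD$. The coefficients $c(\Gamma)$ depend only on $\Gamma$, the likelihood, $T$ and $y^\circ$.
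\end{proposition}

\begin{proof}
Write $\theta_i=(\mu_i,\Sigma_{ii})$ for the marginal parameters of the optimum. For one-site parameters $\theta=(\mu,\Sigma)$, put
\[
G_y(\theta)=\big(I_d+2\nabla_\Sigma F_y(\theta)\big)^{-1},\qquad\Phi_y(\theta)=\big(\mu+\nabla_\mu F_y(\theta),\ \Sigma-G_y(\theta)\big).
\]
The inverse exists because $2\nabla_\Sigma F_y=\nabla^2_\mu F_y\succeq0$. Let $G_i=G_{y_i}(\theta_i)$. Stationarity of \eqref{eq:objective} in the covariance reads $\Sigma^{-1}=\operatorname{diag}(G_i^{-1})-tB\otimes I_d$. The Neumann series gives $\Sigma_{ij}=\delta_{ij}G_i+N_{ij}$, where
\[
N_{ij}=\sum_{k\ge1}t^k\sum_{j_1,\dots,j_{k-1}}B_{ij_1}B_{j_1j_2}\cdots B_{j_{k-1}j}\;G_iG_{j_1}\cdots G_{j_{k-1}}G_j .
\]
Together with stationarity in the mean, this yields
\begin{equation}\label{eq:fixedpoint}
\Phi_{y_i}(\theta_i)=\Big(t\sum_jB_{ij}\mu_j,\ N_{ii}\Big).
\end{equation}
At $t=0$, $\theta_i$ is the optimum of the one-site problem with $J=1$ and datum $y_i$. The gradient of that problem is $\big(\mu+\nabla_\mu F_y,\ \frac12G_y^{-1}(\Sigma-G_y)\Sigma^{-1}\big)$, and its Hessian at the optimum is nondegenerate by Lemma~\ref{lem:wellposed}. So the derivative of $\Phi_y$ is invertible there, and $\Phi_y$ has an analytic local inverse near $0$.

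Say that a family of power series indexed by the site $i$ has \emph{cactus form} if it has the form in the statement with $r=1$, with coefficients that may also depend on $y_i$. The following operations preserve cactus form.
\begin{itemize}[leftmargin=*]
\item[-] Sums, products, and multiplication by a function of $y_i$. A product glues two cacti at their roots. Substitution into an analytic function depending on $y_i$ is therefore allowed too.
\item[-] The map $(\phi_j)\mapsto t\sum_jB_{ij}\phi_j$, which attaches a cactus to a new root by one edge.
\item[-] The map $(\phi^1,\dots,\phi^{k-1})\mapsto t^k\sum B_{ij_1}\phi^1_{j_1}B_{j_1j_2}\cdots\phi^{k-1}_{j_{k-1}}B_{j_{k-1}i}$, which hangs cacti on a new cycle through the root.
\end{itemize}
The right side of \eqref{eq:fixedpoint} is built from the $\theta_j$ by these operations, and each of its terms has a factor $t$. Applying $\Phi_{y_i}^{-1}$, induction on the order in $t$ shows that the entries of $\theta_i$ have cactus form.

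For $\ell\ne\ell'$, the block $\Sigma_{i_\ell i_{\ell'}}=N_{i_\ell i_{\ell'}}$ is then a combination of cycles through the root, with marks $\ell$ and $\ell'$, on which cacti are hung. Finally, $\mathcal Q_\bi$ is an analytic function of the $\mu_{i_\ell}$ and $\Sigma_{i_\ell i_{\ell'}}$, and products again glue cacti at the root.
\end{proof}

\subsection{Two priors that isolate one diagram}\label{sec:twist}

Fix $\Gamma\in\cD$ with at least one edge, a constraint system on it, and an edge $e_0$. Denote the root by $o$, and put $S_o=\{1,\dots,r\}$. For each vertex $v$, let $\Omega_v$ be the group of sign vectors $(\omega_\alpha)$, indexed by the half-edges at $v$, with $\prod_\alpha\omega_\alpha=1$.

The sites of our models are the triples $(v,\sigma,\omega)$ with $\sigma\in S_v$ and $\omega\in\Omega_v$. Such a site has the datum of $v$ if $v\ne o$, and the datum $y^\circ_\sigma$ if $v=o$. For $\omega\in\Omega_o$, let $\bi(\omega)=((o,1,\omega),\dots,(o,r,\omega))$.

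For a half-edge $\alpha$ and a site $i=(v,\sigma,\omega)$, set $\chi_\alpha(i)=\omega_\alpha$ if $\alpha$ is at $v$ and either $v\ne o$ or $\sigma$ is the mark of $\alpha$. Set $\chi_\alpha(i)=0$ otherwise. Let $\alpha'$ be the half-edge matched to $\alpha$. Set $W_\alpha(i,j)=0$ if the edge $\{\alpha,\alpha'\}$ forbids the label of $i$ at $\alpha$ together with the label of $j$ at $\alpha'$, and $W_\alpha(i,j)=1$ otherwise. Define the symmetric integer matrices
\[
B^\pm_{ij}=\sum_{\alpha\notin e_0}\chi_\alpha(i)\chi_{\alpha'}(j)W_\alpha(i,j)\ \pm\sum_{\alpha\in e_0}\chi_\alpha(i)\chi_{\alpha'}(j)W_\alpha(i,j).
\]
Put $c_\Gamma=2\prod_v|\Omega_v|$ and
\[
\Delta_p(t)=\sum_{\omega\in\Omega_o}\big[\mathcal P_{\bi(\omega)}(tB^+)-\mathcal P_{\bi(\omega)}(tB^-)\big].
\]
Define $\Delta_q(t)$ in the same way from $\mathcal Q$.

\begin{proposition}[Isolation]\label{prop:isolate}
As $t\to0$,
\[
\Delta_p(t)=c_\Gamma\,Z\,\val(\Gamma)\,t^{|\Gamma|}+O(t^{|\Gamma|+1}).
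\]
If $\Gamma$ is not a cactus, then $\Delta_q(t)=O(t^{|\Gamma|+1})$.
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:posterior} and~\ref{prop:cactus}, it suffices to prove that for $\Gamma'\in\cD$ with $|\Gamma'|\le|\Gamma|$,
\begin{equation}\label{eq:isolate}
\sum_{\omega\in\Omega_o}\big[\hom_{\bi(\omega)}(\Gamma',B^+)-\hom_{\bi(\omega)}(\Gamma',B^-)\big]=\begin{cases}c_\Gamma Z\,|\Aut\Gamma|&\text{if }\Gamma'\cong\Gamma,\\0&\text{otherwise.}\end{cases}
\end{equation}
Expand every factor $B^\pm_{ij}$. A term specifies, for each vertex $w$ of $\Gamma'$, a vertex $v(w)$ of $\Gamma$ and a sign vector $\omega(w)\in\Omega_{v(w)}$. If $w$ is not the root, it also specifies a label. If $w$ is the root, then $v(w)=o$ and $\omega(w)$ is the outer summation variable. The term further specifies a map $\psi$ from the half-edges of $\Gamma'$ to those of $\Gamma$ with $\psi(\alpha')=\psi(\alpha)'$. It is zero unless $\psi$ sends the half-edges at each $w$ to half-edges at $v(w)$.

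Let $n_\alpha(w)$ be the number of half-edges at $w$ that are sent to $\alpha$. The term depends on $\omega(w)$ only through the character $\prod_\alpha\omega_\alpha(w)^{n_\alpha(w)}$. The sum of this character over $\Omega_{v(w)}$ is $|\Omega_{v(w)}|$ if the numbers $n_\alpha(w)$, for $\alpha$ at $v(w)$, all have the same parity. Otherwise it is zero.

Consider a term that survives these summations, and let $n_\alpha=|\psi^{-1}(\alpha)|$. The parity of $n_\alpha$ is constant around each vertex of $\Gamma$. Also, $n_\alpha=n_{\alpha'}$ is the number of edges of $\Gamma'$ sent to $\{\alpha,\alpha'\}$. As $\Gamma$ is connected, all the $n_\alpha$ have the same parity. If they are even, the term is the same for $B^+$ and $B^-$, and it cancels. If they are odd, the term is doubled, and $|\Gamma'|\le|\Gamma|$ forces $n_\alpha=1$ for all $\alpha$.

In the odd case $\psi$ is a bijection. Each vertex $w$ has a half-edge, so some $n_\alpha(w)$ equals $1$. By parity, $n_\alpha(w)=1$ for all $\alpha$ at $v(w)$. Hence $\psi$ maps vertices bijectively onto vertices, and the root to the root. It preserves data by the definition of a placement, and marks by the definition of $\chi$. So $\psi$ is an isomorphism. For each isomorphism, the sum over sign vectors gives $\prod_v|\Omega_v|$ and the sum over labels gives $Z$. This proves \eqref{eq:isolate}.
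\end{proof}

\section{Main results: exact recovery, hardness, and the bias subspace}\label{sec:main}

Throughout this section the likelihood and the statistic are as in Definition~\ref{def:model}, and $y^\circ\in\cY^r$ is arbitrary.

\subsection{Warm-up: determined statistics are recovered}

\begin{proposition}\label{prop:sufficient}
A determined statistic is recovered in every model.
\end{proposition}

\begin{proof}
The posterior $p$ is invariant under the action of $H$ on all sites at once. This action preserves the Gaussian family, so the unique optimum $q$ is invariant too. We may therefore replace $T$ by $\bar T$ under both measures.

By the definition of $L$, we have $p=p_L\otimes p_\perp$ on $L^n\times(L^\perp)^n$, with $p_L$ Gaussian. If $q_L$ and $q_\perp$ are the marginals of $q$, then
\[
\KL(q\|p)=\KL(q\|q_L\otimes q_\perp)+\KL(q_L\|p_L)+\KL(q_\perp\|p_\perp).
\]
Comparison with the Gaussian $p_L\otimes q_\perp$ shows that $q_L=p_L$. Since $\bar T$ depends only on the coordinates in $L$, its two expectations agree.
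\end{proof}

The common value is the integral of a fixed function against a Gaussian in at most $rd$ dimensions, whose parameters come from linear algebra. When $L=\{0\}$, it is the constant $\bar T$.

\subsection{The converse}

\begin{theorem}[Characterization of exact recovery]\label{thm:converse}
The statistic $T$ is recovered in every model if and only if it is determined. If it is not determined, there is a finite data vector $y^\dagger$, beginning with $y^\circ$, with the following property. For every data vector $y$ beginning with $y^\dagger$, the set of $J\succ0$ for which $T$ is recovered is relatively closed and has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:sufficient}. Suppose that $T$ is not determined. Proposition~\ref{prop:encode}, applied to a single edge, gives $\Gamma\in\cD$ that is not a cactus and has $\val(\Gamma)\ne0$. Give it the trivial constraint system. By Proposition~\ref{prop:isolate}, $\Delta_p(t)\ne\Delta_q(t)$ for small $t\ne0$. Hence $\mathcal P_{\bi(\omega)}(tB^\pm)\ne\mathcal Q_{\bi(\omega)}(tB^\pm)$ for some $\omega$ and some sign. Listing the sites of $\bi(\omega)$ first, we obtain a model $(J^\dagger,y^\dagger)$ in which $T$ is not recovered.

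Let $y$ begin with $y^\dagger$. For $J=J^\dagger\oplus I$, the posterior factorizes over the two blocks. So does its Gaussian approximation, by the same decomposition of the divergence as in Proposition~\ref{prop:sufficient}. Thus $\E_{q_{J,y}}T-\E_{p_{J,y}}T$ is nonzero at this $J$. By Lemma~\ref{lem:wellposed}, this error is real-analytic on the connected cone $J\succ0$. Its zero set is therefore relatively closed and null.
\end{proof}

When there is a single potential, as in Examples~2--6, the theorem says that an undetermined statistic is missed for almost every prior on every sufficiently large number of sites.

\subsection{Hardness of undetermined statistics}

\begin{theorem}[Hardness]\label{thm:hardness}
Suppose that $T$ is not determined. There are a finite set $\cY_0\subseteq\cY$ and an integer $D$ such that the following hold for every $0<\delta<1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
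\item $\textsc{Expect}(\cY_0,D,\delta)$ is $\sP$-hard under polynomial-time Turing reductions.
\item Under ETH, there is $c>0$ such that no deterministic algorithm solves it in time
\[
2^{cn}\,\varepsilon^{-c}\cdot\mathrm{poly}(\text{input length}).
\]
Under randomized ETH, the same holds for bounded-error randomized algorithms.
\end{enumerate}
The constant $c$ depends on the likelihood, $T$, $y^\circ$ and $\delta$.
\end{theorem}

\begin{proof}
Take $\cY_0$ and $C$ from Proposition~\ref{prop:encode}. Given a simple graph $\sG$ with $m\ge1$ edges and no isolated vertices, we count its proper $3$-colorings using $O(m)$ queries, each with $n=O(m)$ and $b=O(m)$. Implied constants do not depend on $\sG$.

\textbf{Step 1: The queries.} Let $\Gamma$ be one of $\Gamma_1,\dots,\Gamma_s$, with either the trivial system or the coloring system. Degrees and label sets are bounded. Hence the matrices $B^\pm$ have $O(m)$ rows and satisfy the hypotheses of Lemma~\ref{lem:radius} for a constant $D$, independent of $\delta$. In particular $\|B^\pm\|_{\mathrm{op}}\le D^2$.

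Let $\rho$ be given by that lemma, and fix a rational $0<t_*\le\min(\rho/3,\delta/D^2)$. For rational $0<t\le t_*$, both matrices $I-tB^\pm$ are admissible. After renumbering the sites for each query, $2|\Omega_o|=O(1)$ queries give $\Delta_p(t)$ with error $O(2^{-b})$.

\textbf{Step 2: Extracting the leading coefficient.} Put $\phi(t)=\Delta_p(t)/t^{|\Gamma|}$. By Proposition~\ref{prop:isolate}, Lemma~\ref{lem:radius} and the maximum principle, $\phi$ is holomorphic on the disc $|t|\le\rho$ and is bounded there by $e^{O(m)}$. Moreover,
\[
\phi(0)=c_\Gamma Z\val(\Gamma).
\]
For an integer $N$, take the nodes $t_j=t_*(N+j)/(2N)$ for $1\le j\le N$. The Lagrange weights for evaluation at $0$ are the rationals $\gamma_j=\prod_{i\ne j}(N+i)/(i-j)$. They satisfy
\[
\sum_j|\gamma_j|\le\sum_j\frac{(2N)^{N-1}}{(j-1)!\,(N-j)!}=\frac{(4N)^{N-1}}{(N-1)!}\le(4e)^N .
\]
The residue theorem gives
\[
\phi(0)-\sum_j\gamma_j\phi(t_j)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{\phi(z)}{z}\prod_j\frac{t_j}{t_j-z}\,\mathrm dz .
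\]
Each factor in the product has modulus at most $1/2$, so this remainder is at most $e^{O(m)}2^{-N}$. Since $t_j\ge t_*/2$, Step~1 gives each $\phi(t_j)$ with error at most $e^{O(m)}2^{-b}$. We thus obtain $\phi(0)$ with error at most
\[
e^{O(m)}\big(2^{-N}+(4e)^N2^{-b}\big).
\]
Choose $N$, and then $b$, to be sufficiently large constant multiples of $m$. The error is then at most $\eta=e^{-Cm}9^{-m}/10$.

\textbf{Step 3: Counting.} Let $Z\le3^{2m}$ be the number of proper $3$-colorings of $\sG$, and let $a_j=c_{\Gamma_j}\val(\Gamma_j)$. Using both constraint systems, compute estimates $\hat a_j$ of $a_j$ and $\hat z_j$ of $Za_j$, each with error at most $\eta$. Choose $j$ to maximize $|\hat a_j|$. Proposition~\ref{prop:encode}(iii) gives $|\hat a_j|\ge e^{-Cm}-\eta$, so
\[
\Big|\frac{\hat z_j}{\hat a_j}-Z\Big|\le\frac{(1+Z)\eta}{|\hat a_j|}<\frac12 .
\]
Rounding yields $Z$.

Apart from the queries, the reduction uses only polynomial-time rational arithmetic and finitely many fixed diagrams and rational constants. In particular, it never evaluates $V_y$ or $T$. This proves (i). An algorithm with the running time in (ii) would decide $3$-colorability in time $2^{c\cdot O(m)}\mathrm{poly}(m)$, which contradicts ETH for small $c$. For a randomized algorithm, repeat each query $O(\log(m+1))$ times and take the median.
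\end{proof}

Suppose that the potentials and a bounded statistic can be evaluated efficiently. Averaging samples then reaches accuracy $\varepsilon$ at a cost polynomial in $n$ and $1/\varepsilon$ \citep{LV}. In that case, the randomized lower bound in (ii) has the correct form up to the value of the exponent.

\subsection{The bias subspace}

The Gaussians on $\R^d$ form the orbit of $\mathcal N(0,I_d)$ under the affine group. Its Lie algebra $\gA=\R^d\oplus\R^{d\times d}$ carries the Euclidean inner product and the action $\mathrm{Ad}_h(u,A)=(hu,hAh^\top)$. The unidentifiable directions form $\mathfrak n=\{0\}\oplus\mathfrak{so}(d)$, the Lie algebra of the stabilizer of the base. Here this stabilizer may be larger than $H$. Following \citet{BBEW}, let $\gA^H$ be the fixed subspace and put $\gA^H_{\mathrm{bias}}=\gA^H\cap\mathfrak n^\perp$.

To $\xi=(u,A)$ we attach the statistic $T_\xi(x)=\langle x,u+Ax\rangle$. Up to an additive constant, this is the score of the Gaussian base in the direction $\xi$.

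\begin{corollary}[The bias subspace is the hard subspace]\label{cor:bias}
Assume that $L=\{0\}$. If $\xi\perp\gA^H_{\mathrm{bias}}$, then $T_\xi$ is recovered in every model. Otherwise $T_\xi$ is not determined, and Theorems~\ref{thm:converse} and~\ref{thm:hardness} apply to it. In particular:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the mean of $x_1$ is recovered in every model if and only if $H$ fixes no nonzero vector;
\item the traceless part of $\E[x_1x_1^\top]$ is recovered in every model if and only if $H$ acts irreducibly on $\R^d$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\overline{T_\xi}=T_{\bar\xi}$, where $\bar\xi$ is the orthogonal projection of $\xi$ onto $\gA^H$. The polynomial $T_{\bar\xi}$ is constant exactly when $\bar\xi\in\mathfrak n$. Since $\mathfrak n$ and $\mathfrak n^\perp$ are both $\mathrm{Ad}_H$-invariant, this means $\xi\perp\gA^H_{\mathrm{bias}}$. Part (i) is the case $A=0$. For (ii), note that $H$ is irreducible if and only if every symmetric matrix commuting with $H$ is scalar.
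\end{proof}

\paragraph{Guiding examples.} Every statistic in the last column of Table~\ref{tab:examples} is hard in the sense of Theorem~\ref{thm:hardness}. For the logistic likelihood this includes the posterior mean and the predictive probability $\E[(1+e^{-x_1})^{-1}]$. In the Radial and Square examples, VI finds the mean of each latent vector and its covariance up to one scalar, and that scalar is hard. In the Permutation example it finds all contrasts of the mean, and the common level is hard.

\section{Discussion and future directions}\label{sec:discussion}

\paragraph{The conjecture of \citet{MS}.} For posterior expectations in the models of Definition~\ref{def:model}, the correspondence between symmetries and recovered statistics goes both ways once the Gaussian factor is accounted for. It also implies an optimality property of Gaussian VI. Suppose that $\sP$ does not have polynomial-time algorithms. If some algorithm computes the expectation of $T$ in all models, in time polynomial in the size of the model and in $\log(1/\varepsilon)$, then Gaussian VI is already exact for $T$. Under the same assumption, no calibration or correction scheme can remove the error along the bias subspace at such a cost.

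\paragraph{The role of the number of sites.} Theorem~\ref{thm:converse} has to use models of unbounded size. Appendix~\ref{app:example} gives, for every $n$, a potential on $\R^2$ with trivial $H$ and $L$ whose mean is recovered in all models on at most $n$ sites. Exactness for one posterior therefore does not imply symmetry.

\paragraph{Further extensions.} The proof of Theorem~\ref{thm:hardness} uses convexity only to ensure that each $V_y$ is continuous and has an affine minorant, so it holds under those two assumptions. Our hard priors are specially constructed. We do not know whether the dichotomy persists for a fixed covariance kernel on a low-dimensional input space. We have not determined the optimal exponent $c$, or how large the variational error is for typical priors. Nonlinear functionals of the posterior, such as quantiles, also lie outside our results.

\appendix

\section{Proof of Lemma~\ref{lem:rankone}}\label{app:rankone}

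We repeatedly use the identity $M_wx=M_xw$, which follows from the symmetry of $K$.

\textbf{Step 1: An irreducible block.} The matrices $M_w$ with $w$ real are symmetric. So $\R^d$ is an orthogonal sum of minimal nonzero subspaces $E_i$ invariant under all of them. For $i\ne j$ we have $K(E_i,E_j,\cdot)=0$. Hence, for $w\in E_i$, the matrix $M_w$ vanishes on $E_i^\perp$.

Choose a block $E$ on which $M_u$ is nonzero. The subspace
\[
\{w\in E:M_w=0\}=\{w\in E:M_xw=0\text{ for all }x\}
\]
is invariant and is not all of $E$, so it is zero. Taking real and imaginary parts, we get $M_w\ne0$ for every nonzero $w$ in the complexification $E_\C$.

\textbf{Step 2: The minimal rank is one.} Let $\cS$ be the set of nonempty products of matrices $M_w$ with $w\in E_\C$. It is closed under adjoints, since $M_w^*=M_{\bar w}$. Choose a nonzero $S_0\in\cS$ of minimal rank, and let $F\subseteq E_\C$ be its range. By minimality, each $M_w$ with $w\in E_\C$ is either zero or injective on $F$. Therefore
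\[
N=\{w\in E_\C:M_wx=0\}=\{w\in E_\C:M_xw=0\}
\]
is the same subspace for all nonzero $x\in F$. By Step~1, $N\ne E_\C$.

For each nonzero $x\in F$, the symmetric bilinear form $K(x,\cdot,\cdot)$ on $E_\C$ has radical $N$, so it is nondegenerate on $E_\C/N$. Its determinant in a fixed basis of this quotient is a homogeneous polynomial in $x\in F$ of positive degree, with no nonzero root. Over $\C$ this forces $\dim F=1$. Thus $S_0=a_0b_0^*$, with $a_0,b_0\ne0$ and $a_0\in E_\C$.

\textbf{Step 3: Reaching $u$.} Consider the vectors $Sa_0$ with $S\in\cS\cup\{I\}$, together with their complex conjugates. Their span is nonzero, invariant, and closed under conjugation. By minimality of $E$, it equals $E_\C$. Since $M_u$ is real and nonzero on $E$, there is such an $S$ with $M_uSa_0\ne0$. Put $a=\|b_0\|\,Sa_0$. Then $aa^*=(SS_0)(SS_0)^*\in\cS$ and $M_au=M_ua\ne0$. \qed

\section{Proof of Lemma~\ref{lem:radius}}\label{app:radius}

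All expectations and norms are taken under the product measure $p_{I,y}$. Let $Q$ be as in the proof of Proposition~\ref{prop:posterior}. Since $|Q|\le D^2\sum_i\|x_i\|^2/2$, both $\E[T(x_\bi)e^{tQ}]$ and $\E[e^{tQ}]$ are holomorphic for $|t|<1/(2D^2)$.

Call $\beta=\{i,j\}$ a \emph{bond} if $B_{ij}\ne0$, allowing $i=j$. Put $g_\beta=\exp(tB_{ij}\langle x_i,x_j\rangle)-1$, with the exponent halved when $i=j$. Then $e^{tQ}=\prod_\beta(1+g_\beta)$. Set $s=2D+1$ and $C_1=2^{D^2+1}$, and choose $\eta>0$ such that
\[
C_1\eta\le\tfrac12\qquad\text{and}\qquad D^42^D\eta\le\tfrac12 .
\]
The finitely many measures $\nu_y$, $y\in\cY_0$, are sub-Gaussian. By dominated convergence there is $0<\rho<1/(2D^2)$, independent of $n$ and $B$, such that $\|g_\beta\|_{L^s}\le\eta$ for all bonds and all complex $|t|\le\rho$.

Each bond meets fewer than $2D$ others, so the bonds can be split into $2D$ classes of pairwise disjoint bonds. H\"older's inequality across classes and independence within classes give
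\begin{equation}\label{eq:holder}
\Big|\E\Big[g\prod_{\beta\in\gamma}g_\beta\Big]\Big|\le\|g\|_{L^s}\,\eta^{|\gamma|}
\end{equation}
for every $g\in L^s$ and every set $\gamma$ of bonds.

For a set $S$ of bonds, let $\Xi(S)=\E\prod_{\beta\in S}(1+g_\beta)$. We prove by induction on $|S|$ that $\Xi(S)\ne0$ and that, for every $g\in L^s$ depending on at most $D$ sites,
\begin{equation}\label{eq:induction}
\Big|\E\Big[g\prod_{\beta\in S}(1+g_\beta)\Big]\Big|\le C_1\|g\|_{L^s}\,|\Xi(S)| .
\end{equation}
Assume this for all proper subsets $S'$ of $S$. Taking $g=g_\beta$ with $\beta\in S\setminus S'$ gives $|\Xi(S'\cup\{\beta\})-\Xi(S')|\le|\Xi(S')|/2$. Since $\Xi(\emptyset)=1$, it follows that $\Xi(S)\ne0$ and that $|\Xi(S')|\le2^{|S\setminus S'|}|\Xi(S)|$ for all $S'\subseteq S$.

Expand the product in \eqref{eq:induction} as a sum over subsets of $S$. Group the subsets by the part $\gamma$ that is connected, through bonds of the subset, to the sites of $g$. Let $S_\gamma$ be the set of bonds of $S$ that avoid the sites of $g$ and of $\gamma$. By independence,
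\[
\E\Big[g\prod_{\beta\in S}(1+g_\beta)\Big]=\sum_\gamma\E\Big[g\prod_{\beta\in\gamma}g_\beta\Big]\,\Xi(S_\gamma).
\]
If $|\gamma|=j$, then $g$ and $\gamma$ involve at most $D+j$ sites, so $|S\setminus S_\gamma|\le D(D+j)$.

To count these $\gamma$, form the intersection graph of the bonds and the set of sites of $g$. Its degrees are at most $D^2$. Together with the vertex for $g$, the set $\gamma$ is connected, so it is traced by a walk of length $2j$ around a spanning tree. There are thus at most $D^{4j}$ choices. By \eqref{eq:holder}, the last sum has modulus at most
\[
\|g\|_{L^s}|\Xi(S)|\,2^{D^2}\sum_{j\ge0}\big(D^42^D\eta\big)^j\le C_1\|g\|_{L^s}|\Xi(S)| .
\]
This completes the induction. Taking all bonds and $g=T(x_\bi)$ proves the lemma, with $C_0=1+C_1\|T(X)\|_{L^s}$. \qed

\section{Exact recovery without symmetry on a bounded number of sites}\label{app:example}

Fix $n\ge1$, and put $a=2n+1$ and $b=2n+3$. Let $\chi_1,\chi_2$ be nonzero smooth functions with disjoint compact supports in $(0,\infty)$. With $\vartheta$ the polar angle of $x\in\R^2$, define
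\[
e^{-V(x)}=e^{-\|x\|^2/2}\big(1+\eta\chi_1(\|x\|)\cos a\vartheta+\eta\chi_2(\|x\|)\sin b\vartheta\big).
\]
For small $\eta>0$, the potential $V$ is smooth and strongly convex.

\textbf{There is no Gaussian factor and no symmetry.} The function $V-\|x\|^2/2$ is nonzero and compactly supported. It cannot be polynomial along all lines in one direction, so $L=\{0\}$. A symmetry of $V$ must preserve both $\cos a\vartheta$ and $\sin b\vartheta$. No nontrivial rotation does so, since $a$ and $b$ are coprime. A reflection $\vartheta\mapsto\alpha-\vartheta$ would need $a\alpha\equiv0$ and $b\alpha\equiv\pi$ modulo $2\pi$. Then $ab\alpha$ would be congruent to both $0$ and $a\pi$, which is impossible because $a$ is odd. So $H$ is trivial.

\textbf{The posterior mean is zero on at most $n$ sites.} The prior is invariant under rotating all sites by a common angle $\alpha$. As a function of $\alpha$, the product of the likelihood factors has only frequencies $ia+jb$ with $|i|+|j|\le n$. We claim that none of these is $\pm1$. Write $ia+jb=(i+j)a+2j$. If $i+j=0$, this number is even. Otherwise it can have modulus $1$ only if $|j|=n$. But then $i=0$, and the modulus is $nb>1$. The rotated vector $x_1$ has only the frequencies $\pm1$, so averaging over $\alpha$ shows that its posterior mean is zero.

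\textbf{The variational mean is zero.} Let $V^0$ be the rotational average of $V$, and let $q$ be the variational optimum for $V^0$ with the same prior. By uniqueness, $q$ has centered isotropic one-site marginals. The supports of $\chi_1$ and $\chi_2$ are disjoint, so all angular frequencies of $V-V^0$ are nonzero multiples of $a$ or $b$. They have modulus at least $3$. Hence $V-V^0$ is orthogonal to all polynomials of degree at most two under each marginal of $q$. The scores of the Gaussian family are such polynomials, so $V-V^0$ contributes nothing to the gradient of \eqref{eq:objective} at $q$. By Lemma~\ref{lem:wellposed}, $q$ is also the optimum for $V$, and its mean is zero.

\end{document}
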